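# AN ENTROPY CRITERION FOR EQUILIBRIUM IN THE SOURCE IDENTIFICATION GAME WITH AN UNRESTRICTED ANALYST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barni derived the equilibrium of the asymptotic source identification game assuming that the analyst sees only the type of the test sequence. We solve the game without this assumption, for additive distortion and memoryless sources with full support on a finite alphabet. The adversary may be deterministic, as in the original game, or use a secret key of any given rate. We express the lower and upper values as single-letter convex programs and determine exactly when a Nash equilibrium exists. In the original game, when the lower value is positive, an equilibrium exists if and only if the optimal change of type does not increase entropy. Otherwise, the increase is the least key rate that restores it. For an adversary active only under the alternative hypothesis, we also give an explicit optimal zero-delay attack. For the same adversary, with positive lower value and a strict entropy inequality, we obtain approximate equilibria of the finite-length game at suitable false positive levels. Multi-letter formulas extend the two values to stationary Markov sources with positive transition probabilities.

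## 1. INTRODUCTION

A forensic test must work against an adversary who tries to defeat it. Barni [1] modelled this situation as a game in which an analyst chooses an acceptance region and an adversary chooses a function that modifies the data within a distortion budget. He found an equilibrium of the asymptotic game after restricting the analyst to first order statistics, and left the unrestricted game unsolved. Barni and Tondi developed the restricted theory and related it to optimal transport [2, 3]. Tondi, Merhav and Barni [4] extended it to randomized adversaries active under both hypotheses, again with a restricted analyst. The subject is surveyed in [5].

The restriction is harmless if the adversary has unlimited randomness. The optimal attack channel of [4] is permutation invariant, so the type of its output is a sufficient statistic. Minimax theorems for arbitrary regions are also known when the adversary chooses distributions [6]. A deterministic attack is different, because an unrestricted analyst can test whether a sequence is one of its likely outputs. Pure equilibria are known to fail in a different classification game, where attacks are penalized [7].

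In this paper we solve the unrestricted asymptotic game for every amount of adversarial randomness, assuming additive distortion and memoryless sources with full support. The exponent found in [1, 2, 4] is always the lower value. The upper value is a new exponent containing an entropy penalty (Theorem 1), and an equilibrium exists precisely when the key rate is at least an explicit threshold (Theorem 2). Both results cover the fully active adversary of [4]. For the adversary of [1] we then construct an optimal attack that works letter by letter (Theorem 3) and, under a strict entropy inequality, treat the finite-length game (Theorem 4). Theorem 5 covers a class of sources with memory.

The entropy penalty is related to resolvability [8] and to the simulation of one source by another. Without a distortion constraint, Yu and Tan [9] obtained Rényi divergence asymptotics for simulation by spreading one type class evenly over another. Lemma 3 adapts that idea.

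## 2. NOTATION AND DEFINITIONS

The sources $X$ and $Y$ share a finite alphabet $\mathcal X$ of size $K\ge2$. Except in Section 3.6 they are memoryless, with strictly positive probability mass functions (pmfs) $P_X$ and $P_Y$. The same symbol denotes a pmf and its product measure. Logarithms are natural, $[a]_+=\max(a,0)$, and $H$, $I$, $\mathcal D$ denote entropy, mutual information and divergence.

The type of $x^n$ is $\hat P_{x^n}$. An $n$-type is a pmf whose entries are multiples of $1/n$, and $T(S)$ is the set of sequences of type $S$. The coordinates of a pmf $\pi$ on $\mathcal X^3$ are labelled $X,Z,Y$, with marginals $\pi_X$, $\pi_{XZ}$, and so on. If $\pi$ is an $n$-type and $z^n\in T(\pi_Z)$, then $T_\pi(X|z^n)$ is the set of $x^n$ such that $(x^n,z^n)$ has joint type $\pi_{XZ}$. Its size does not depend on $z^n$. Other conditional classes are defined likewise.

We use the following standard facts [10]. There are at most $(n+1)^K$ $n$-types on $\mathcal X$. A sequence of type $S$ has $P$-probability $e^{-n[H(S)+\mathcal D(S\|P)]}$. Moreover,

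$$
(n+1)^{-K}\le\frac{|T(S)|}{e^{nH(S)}}\le1,\qquad (n+1)^{-K^2}\le\frac{|T_\pi(X|z^n)|}{e^{nH_\pi(X|Z)}}\le1. \tag{1}
$$

### 2.1. Game theory

Consider a zero-sum game whose first player maximizes $u(s_1,s_2)$. Its *lower value* is $\sup_{s_1}\inf_{s_2}u$, and its *upper value* is $\inf_{s_2}\sup_{s_1}u$. A profile is a Nash equilibrium if neither player gains by deviating alone. An equilibrium forces the two values to agree. Conversely, if they agree, strategies attaining the outer supremum and the outer infimum form an equilibrium.

## 3. SOURCE IDENTIFICATION WITH AN UNRESTRICTED ANALYST

The forensic analyst (FA) observes $z^n$ and accepts the hypothesis that it originates from $X$ if $z^n\in\Lambda_0$. We write $\Lambda_1=\Lambda_0^c$. The adversary (AD) modifies a sequence drawn from $Y$ in order to have it accepted. As in [4], the FA may also have to tolerate modifications of sequences drawn from $X$.

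Let $d,d_0:\mathcal X^2\to[0,\infty)$ vanish on the diagonal, extend them additively to sequences, and fix $D,D_0\ge0$. A maximum-distance constraint is included by taking $d$ to be an indicator and $D=0$.

**Definition 1.** *For $R\in[0,\infty]$, the game $SI_{ks}(R)$ of length $n$ and level $\alpha$ has the following strategies and payoff.*

- *The FA chooses any $\Lambda_0\subseteq\mathcal X^n$ such that*
$$P_{fp}:=P_X\{x^n:\exists z^n\in\Lambda_1,\ d_0(x^n,z^n)\le nD_0\}\le\alpha.$$
- *The AD chooses a positive integer $M\le e^{nR}$ and a map $f:\mathcal X^n\times\{0,\dots,M-1\}\to\mathcal X^n$ with $d(y^n,f(y^n,k))\le nD$ for all $y^n,k$.*
- *The payoff is $-P_{fn}$, where $P_{fn}$ is the probability that $f(y^n,k)\in\Lambda_0$ when $y^n\sim P_Y$ and the key $k$ is uniform and independent of $y^n$.*

**Definition 2.** *In the game $SI_{ks}^\infty(R)$ with parameter $\lambda>0$, the players choose a region and an attack for every $n$. Let*
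$$\varepsilon_{fp}=\liminf_n-\tfrac1n\log P_{fp},\qquad \varepsilon_{fn}=\liminf_n-\tfrac1n\log P_{fn}.$$
*The constraint on the FA is $\varepsilon_{fp}\ge\lambda$, and the payoff is $\varepsilon_{fn}$.*

The AD is *partially active* if $d_0$ is the Hamming distance and $D_0=0$, so that $P_{fp}=P_X(\Lambda_1)$. The two games posed in [1] are the partially active games with $R=0$.

### 3.1. Values and equilibrium points of $SI_{ks}^\infty(R)$

Let $\mathcal A$ be the set of pmfs $\pi$ on $\mathcal X^3$ with $\mathbb E_\pi d_0(X,Z)\le D_0$ and $\mathbb E_\pi d(Y,Z)\le D$. It is compact and convex, and contains every pmf supported on the diagonal. Define

$$F_R(\pi)=\mathcal D(\pi_X\|P_X)+\big[I_\pi(X;Z)-H_\pi(Y)-R\big]_+, \tag{2}$$

$$J_R(S)=\min\{F_R(\pi):\pi\in\mathcal A,\ \pi_Y=S\}, \tag{3}$$

$$E_R(\lambda)=\min\{\mathcal D(\pi_Y\|P_Y):\pi\in\mathcal A,\ F_R(\pi)\le\lambda\}. \tag{4}$$

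For an $n$-type $S$, let $J_{R,n}(S)$ be the minimum in (3) restricted to $n$-types. The bracket in (2) vanishes for $R\ge\log K$, so we may take $R$ finite when constructing attacks.

In the partially active case $X=Z$ under every $\pi\in\mathcal A$. With $S=\pi_Y$ and $V=\pi_Z$ we then have

$$F_R(\pi)=\mathcal D(V\|P_X)+[H(V)-H(S)-R]_+. \tag{5}$$

We first record two regularity properties.

**Lemma 1.**

1. *$E_R$ is finite, convex and nonincreasing on $[0,\infty)$. It is continuous on $(0,\infty)$ and strictly decreasing where it is positive.*
2. *If $n$-types $S_n$ converge to $S$, then $\limsup_nJ_{R,n}(S_n)\le J_R(S)$.*

*Proof.* $F_R$ is the maximum of $\mathcal D(\pi_X\|P_X)$ and
$$-\sum_a\pi_X(a)\log P_X(a)-H_\pi(X|Z)-H_\pi(Y)-R.$$
It is therefore continuous and convex, so (4) is a convex program. On the diagonal pmf with marginal $S$, $F_R$ equals $\mathcal D(S\|P_X)$. Hence $E_R(0)\le\mathcal D(P_X\|P_Y)$, and $E_R$ vanishes at $\mathcal D(P_Y\|P_X)$. Point 1 follows from convexity.

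For point 2, let $\pi$ attain $J_R(S)$ and put $\theta_n=\min_{a:S(a)>0}S_n(a)/S(a)$. Then $\theta_n\le1$ and $\theta_n\to1$. Round the entries of $\theta_n\pi$ down to multiples of $1/n$. For each $a$, add to the entry $(a,a,a)$ the mass needed to make the $Y$-marginal equal to $S_n(a)$. Neither distortion increases, so we obtain $n$-types in $\mathcal A$ that converge to $\pi$. Continuity of $F_R$ concludes the proof. □

The next lemma describes what the FA can achieve without and with knowledge of the attack. Its first part is the known analysis of Hoeffding's test [11], adapted to adversaries as in [1, 4].

**Lemma 2.**

1. *The region*
$$\Lambda_0^*=\{z^n:\exists x^n,\ d_0(x^n,z^n)\le nD_0,\ \mathcal D(\hat P_{x^n}\|P_X)\le\lambda\}$$
*has $P_{fp}\le(n+1)^Ke^{-n\lambda}$, and $P_{fn}\le(n+1)^Ke^{-nE_\infty(\lambda)}$ against every attack.*
2. *For every attack with $M\le e^{nR}$ there is a region with $P_{fp}\le(n+1)^{K^3}e^{-n\lambda}$ and $P_{fn}\le(n+1)^Ke^{-nE_R(\lambda)}$.*

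*Proof.* For point 1, a sequence $x^n$ counted in $P_{fp}$ must satisfy $\mathcal D(\hat P_{x^n}\|P_X)>\lambda$. If $z^n=f(y^n,k)\in\Lambda_0^*$ with witness $x^n$, the joint type of $(x^n,z^n,y^n)$ is feasible for $E_\infty(\lambda)$. Thus $\mathcal D(\hat P_{y^n}\|P_Y)\ge E_\infty(\lambda)$. Summing over types gives both bounds.

For point 2, take
$$\Lambda_1=\{f(y^n,k):J_R(\hat P_{y^n})>\lambda,\ 0\le k<M\}.$$
A false negative requires $J_R(\hat P_{y^n})\le\lambda$, which gives the bound on $P_{fn}$.

Each $x^n$ counted in $P_{fp}$ belongs to a triple $(x^n,f(y^n,k),y^n)$ whose joint type $\pi$ lies in $\mathcal A$ and satisfies $F_R(\pi)>\lambda$. Fix $\pi$. We can count these $x^n$ directly, or by first choosing $(y^n,k)$. By (1) their number is at most
$$\exp\big(n\min\{H_\pi(X),\ H_\pi(Y)+R+H_\pi(X|Z)\}\big).$$
Each has probability $e^{-n[H_\pi(X)+\mathcal D(\pi_X\|P_X)]}$, so together they have probability at most $e^{-nF_R(\pi)}\le e^{-n\lambda}$. Summing over $\pi$ completes the proof. □

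Point 2 does not use the uniformity of the key. It applies to any mixture of $M$ deterministic attacks.

We turn to the AD. Call a sequence of attacks of rate $R$ *evasive* if it has the following property. For every $\lambda>0$, every sequence of regions with $\varepsilon_{fp}\ge\lambda$, and every pmf $S$ with $J_R(S)<\lambda$, the probability of rejection tends to zero when the input is drawn from the memoryless source $S$.

**Lemma 3.** *There is an evasive attack $f^*$ that depends neither on $P_Y$ nor on $\lambda$.*

*Proof.* Let $M=\lfloor e^{nR}\rfloor\ge e^{nR}/2$. We define $f^*$ separately on each type class $T(S')$. Let $\pi$ attain $J_{R,n}(S')$. For each of the $N=M|T(S')|$ pairs $(y^n,k)$, draw $f^*(y^n,k)$ independently and uniformly from $T_\pi(Z|y^n)$. The distortion constraint holds for every outcome.

Let $b=|T_\pi(X|z^n)|$. For $x^n\in T(\pi_X)$, let $L(x^n)$ count the pairs such that $x^n\in T_\pi(X|f^*(y^n,k))$. These counts sum to $Nb$. By permutation symmetry each has mean $\mu=Nb/|T(\pi_X)|$. Each is a sum of independent indicators, so $\mathbb E\,2^{L(x^n)}\le e^\mu$. Some outcome therefore satisfies $\sum_{x^n}2^{L(x^n)}\le K^ne^\mu$. Fix such an outcome. Then
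$$\max_{x^n}L(x^n)\le2(\mu+n\log K)\le2(1+n\log K)\max(\mu,1).$$

Suppose a region rejects a fraction $\theta$ of the $N$ pairs. If an output $z^n$ is rejected, all of $T_\pi(X|z^n)$ is counted in $P_{fp}$. The number of sequences so counted is at least
$$\frac{\theta Nb}{\max L}\ge\frac{\theta\min\{|T(\pi_X)|,Nb\}}{2(1+n\log K)}.$$
Multiplying by their common probability and using (1), we get
$$\theta\le P_{fp}\,e^{nJ_{R,n}(S')+O(\log n)}, \tag{6}$$
uniformly in $S'$ and in the region.

Now let $J_R(S)<\lambda\le\varepsilon_{fp}$. By Lemma 1, the right side of (6) tends to zero uniformly over types within distance $n^{-1/3}$ of $S$. Under $S$, the input has such a type with probability tending to one. □

The random choice above is made once, when $f^*$ is designed. For $R=0$ the result is a fixed deterministic function, and (6) holds even for regions chosen with knowledge of it. We can now state the main result.

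**Theorem 1.** *For every $\lambda>0$ and $R\in[0,\infty]$, the game $SI_{ks}^\infty(R)$ satisfies*
$$\max_{\Lambda_0}\inf_f\varepsilon_{fn}=E_\infty(\lambda),\qquad \min_f\sup_{\Lambda_0}\varepsilon_{fn}=E_R(\lambda).$$
*The maximum is attained by $\Lambda_0^*$ and the minimum by every evasive attack. A Nash equilibrium exists if and only if $E_R(\lambda)=E_\infty(\lambda)$, and in that case $(\Lambda_0^*,f^*)$ is one.*

*Proof.* Fix an evasive attack and regions with $\varepsilon_{fp}\ge\lambda$. For $0<\lambda'<\lambda$, let $S$ be the $Y$-marginal of a minimizer for $E_R(\lambda')$. Under $S$, with probability tending to one, the output is accepted and the input satisfies
$$P_Y(y^n)\ge S(y^n)e^{-n\mathcal D(S\|P_Y)-n^{2/3}}.$$
Hence $P_{fn}\ge e^{-nE_R(\lambda')-o(n)}$. Letting $\lambda'\uparrow\lambda$ gives
$$P_{fn}\ge e^{-nE_R(\lambda)-o(n)}. \tag{7}$$
Together with point 2 of Lemma 2, this determines the upper value.

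For the lower value, fix the regions and apply (7) with rate $\log K$. For each $n$, keep only the key with the largest conditional acceptance probability. This gives a deterministic attack, allowed at every rate, with
$$P_{fn}\ge e^{-nE_\infty(\lambda)-o(n)}. \tag{8}$$
Point 1 of Lemma 2 gives the matching bound. The last assertion follows from Section 2.1. □

As in the restricted game, neither $\Lambda_0^*$ nor $f^*$ requires knowledge of $P_Y$.

### 3.2. Payoff and critical key rate

We next make the equilibrium condition explicit. Let $\mathcal O$ be the set of minimizers in (4) for $R=\infty$.

**Theorem 2.** *$SI_{ks}^\infty(R)$ has a Nash equilibrium if and only if $R\ge R^*$, where*
$$R^*=\min_{\pi\in\mathcal O}\big[I_\pi(X;Z)-H_\pi(Y)+\mathcal D(\pi_X\|P_X)-\lambda\big]_+.$$
*If $E_\infty(\lambda)>0$, all $\pi\in\mathcal O$ have the same marginals $\pi_X=V^*$ and $\pi_Y=S^*$, and $\mathcal D(V^*\|P_X)=\lambda$. If in addition the AD is partially active, then*
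$$R^*=[H(V^*)-H(S^*)]_+. \tag{9}$$

*Proof.* Since $F_R\ge F_\infty$, the two values agree exactly when some $\pi\in\mathcal O$ satisfies $F_R(\pi)\le\lambda$. On $\mathcal O$ we already have $\mathcal D(\pi_X\|P_X)\le\lambda$, so this is the condition $R\ge R^*$.

Let $E_\infty(\lambda)>0$, and suppose that some $\pi\in\mathcal O$ has $\mathcal D(\pi_X\|P_X)<\lambda$. Mix $\pi$ with a small amount of the diagonal pmf with marginal $P_Y$. The mixture is feasible and, by convexity, has a smaller objective, which is impossible. Thus both $\mathcal D(\pi_X\|P_X)$ and $\mathcal D(\pi_Y\|P_Y)$ are constant on the convex set $\mathcal O$. Strict convexity makes the two marginals unique. In the partially active case $I_\pi(X;Z)=H(V^*)$, which gives (9). □

In particular, when the exponent of [1] is positive, the unrestricted game posed there has an equilibrium exactly when $H(V^*)\le H(S^*)$.

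Lemmas 2 and 3 also describe when the AD wins outright. If $J_R(P_Y)<\lambda$, then $f^*$ drives $P_{fn}$ to one against every admissible FA. If $J_R(P_Y)>\lambda$, every attack has a reply for which $P_{fn}$ decays exponentially.

For a partially active AD, let $\mathrm{EMD}(P_Y,P_X)$ be the least expected value of $d$ over couplings of the two pmfs. By (5), the upper value vanishes for all $\lambda>0$ if and only if
$$\mathrm{EMD}(P_Y,P_X)\le D\quad\text{and}\quad H(P_X)\le H(P_Y)+R.$$
The first inequality is the security margin condition of [3]. No increase in the distortion budget can replace the second.

If moreover $P_X$ is uniform and $R=0$, then (5) becomes $\log K-\min\{H(V),H(S)\}$, which is minimized by $V=S$. The upper value is then the exponent of the test with no adversary at all, whatever the value of $D$.

### 3.3. Bernoulli sources

Let $X\sim\mathcal B(p)$ with $p\le1/2$ and $Y\sim\mathcal B(q)$. Consider a partially active AD with Hamming distortion and $D>0$. Let $h$ be the binary entropy function, and let $[\nu_{inf},\nu_{sup}]$ be the interval on which $\mathcal D(\mathcal B(\nu)\|\mathcal B(p))\le\lambda$. The lower value is positive in two cases.

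- If $q>\nu_{sup}+D$, then $R^*=[h(\nu_{sup})-h(\nu_{sup}+D)]_+$. The deterministic game has an equilibrium if and only if $2\nu_{sup}+D\le1$.
- If $q<\nu_{inf}-D$, then $R^*=h(\nu_{inf})-h(\nu_{inf}-D)>0$. The deterministic game has no equilibrium.

For example, with $p=0.1$, $q=0.4$, $D=0.1$ and small $\lambda$ there is an equilibrium. Exchanging the sources destroys it.

The optimal deterministic attack changes the frequency of ones from $s$ to a value $v\in[0,1]$ with $|v-s|\le D$ that minimizes
$$-v\log p-(1-v)\log(1-p)-\min\{h(v),h(s)\}.$$
This function equals $\mathcal D(\mathcal B(v)\|\mathcal B(p))$ up to $v=\min(s,1-s)$ and is nondecreasing afterwards. A minimizer is therefore
$$v=\max\{s-D,\ \min(p,s,1-s)\}.$$
Unlike the attack of [1], which moves the frequency as close as possible to $p$, this rule never increases the frequency and may push it past $p$.

### 3.4. An explicit zero-delay attack

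Lemma 3 only shows that a suitable table exists. For a partially active AD we now give an algorithm. It stores in an integer register the information erased from the input, and spends that information on later modifications. The device comes from bits-back coding with asymmetric numeral systems [12] and from randomness recycling [13].

Let $m=\lceil\sqrt n\rceil$ and $M=\lfloor e^{nR}\rfloor$. The AD copies the first $m$ letters and computes their type $S'$. By exhaustive search it selects an $m$-type $\pi\in\mathcal A$, depending on the input only through $S'$, with $\pi_Y=S'$ and $F_R(\pi)\le J_{R,m}(S')+1/m$. Put $V=\pi_Z$.

A *plan* is a family of words $(w_a)_{a\in\mathcal X}$ in which $w_a$ contains each letter $b$ exactly $m\pi_{YZ}(a,b)$ times. There are $A=|T_\pi(Z|y^m)|$ plans. Let $B=|T_\pi(Y|z^m)|$. All ranks below are lexicographic and start at zero.

The register starts at $\sigma=k$. Whenever no round is in progress and at least $m$ letters remain, the AD starts the following round.

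1. Write $\sigma=A\tau+i$ with $0\le i<A$, and take the plan of rank $i$.
2. On reading $a$, output the first unused letter of $w_a$ and call the position *served*. If $w_a$ is exhausted, copy $a$.
3. When all words are exhausted, the served positions form a pair $(\tilde y^m,\tilde z^m)$ of joint type $\pi_{YZ}$. Let $j$ be the rank of $\tilde y^m$ in $T_\pi(Y|\tilde z^m)$. Set $\sigma=B\tau+j$ and end the round.

The last round may remain incomplete. Letters left after the last round are copied.

**Theorem 3.** *For a partially active AD, this attack satisfies the distortion constraint and is evasive, so it can replace $f^*$ in Theorem 1. It depends neither on $P_Y$ nor on $\lambda$, and it outputs each letter before reading the next. For rational $P_X,d,D,R$ it runs in time polynomial in $n$.*

*Proof.* Every round, complete or not, covers at least $m$ positions and costs at most $mD$. The distortion constraint follows.

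Counting pairs of joint type $\pi_{YZ}$ in two ways gives
$$\rho:=B/A=|T(S')|/|T(V)|=e^{m[H(S')-H(V)]+O(\log m)}.$$
A complete round replaces $\sigma+1$ by at most $B(\tau+1)\le\rho(\sigma+1)+B$. After $\ell$ complete rounds, therefore,
$$\sigma+1\le(1+B\ell)\max\{1,M\rho^\ell\}. \tag{10}$$
Since $B\le K^m$, the register has $O(n)$ bits. Words of given composition can be ranked and unranked in polynomial time using multinomial coefficients [14], and there are polynomially many $m$-types. This proves the complexity claim.

To prove evasiveness, draw the input from $S$ with $J_R(S)<\lambda$, and let $\ell$ be the total number of complete rounds. Fix $\eta>0$ and put $w=\lceil(1+2\eta)m\rceil$. By the Chernoff bound and a union bound, the following hold for every $a$ with probability tending to one:

- $S'(a)\le(1+\eta)S(a)$;
- every window of $w$ consecutive letters contains $a$ at least $(1+\eta)mS(a)$ times.

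On this event no round needs more than $w$ letters, so $\ell\ge\lfloor(n-m)/w\rfloor$. As $\eta$ is arbitrary, $m\ell/n\to1$ in probability. Hence there are sets $G_n$ with $S(G_n)\to1$ on which, uniformly,
$$m\ell=n-o(n),\qquad S'\to S,\qquad S(y^n)=e^{-nH(S)+o(n)}.$$

Fix $S'$, and consider the inputs in $G_n$ with this initial type. Call a position *exceptional* if it is not served in a complete round. There are $o(n)$ such positions, so their locations and input letters can be specified in $e^{o(n)}$ ways.

These data, the output $z^n$ and the final register determine $(y^n,k)$. Indeed, the other positions split into consecutive groups of $m$, one for each complete round, and the rounds can be undone from last to first. Division of the register by $B$ gives $\tau$ and $j$. Then $j$ and $\tilde z^m$ give $\tilde y^m$. The pair $(\tilde y^m,\tilde z^m)$ gives the plan, hence $i$, and the previous register value is $A\tau+i$. The initial value is $k$.

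By (10), each $z^n$ thus has at most $e^{n[R+H(S')-H(V)]_++o(n)}$ preimages among the pairs considered. Each pair has probability $e^{-n[H(S')+R]+o(n)}$, so their total probability is at most
$$e^{-n\min\{H(V),\,H(S')+R\}+o(n)}. \tag{11}$$
If $z^n$ has such a preimage, its type is within $o(1)$ of $V$, and so $P_X(z^n)=e^{-n[H(V)+\mathcal D(V\|P_X)]+o(n)}$. By (5) and Lemma 1, (11) is at most $P_X(z^n)e^{nJ_R(S)+o(n)}$.

Summing over $z^n\in\Lambda_1$ and over the polynomially many $S'$ bounds the rejection probability by
$$S(G_n^c)+P_{fp}\,e^{nJ_R(S)+o(n)},$$
which tends to zero. □

### 3.5. The finite-length game

An equilibrium of exponents still allows a player to gain a subexponential factor. When the entropy condition is strict, we can exclude even a constant factor. The proof combines the flow duality behind Strassen's theorem, used for adversarial problems in [6], with randomized rounding.

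**Theorem 4.** *Let the AD be partially active, $E_\infty(\lambda)>0$ and $R>H(V^*)-H(S^*)$. There are $c>0$ and levels $\alpha_n=e^{-n\lambda+o(n)}$ such that, for large $n$, the game $SI_{ks}(R)$ of level $\alpha_n$ has a profile $(\Lambda_0,f)$ satisfying*
$$P_{fn}(\Lambda_0,f')\le P_{fn}(\Lambda_0,f),\qquad P_{fn}(\Lambda_0',f)\ge(1-e^{-cn})P_{fn}(\Lambda_0,f)$$
*for all admissible $f'$ and $\Lambda_0'$.*

*Proof.* Write $E=E_\infty(\lambda)$, $t=e^{n(\lambda-E)}$ and $M=\lfloor e^{nR}\rfloor$. For a region $\Lambda_0$, let $\beta(\Lambda_0)$ be the $P_Y$-probability of the sequences that can be moved into $\Lambda_0$. Choose $\Lambda_0$ to minimize $\beta(\Lambda_0)+tP_X(\Lambda_1)$. Call the minimum $W$, and put $\beta=\beta(\Lambda_0)$ and $\alpha_n=P_X(\Lambda_1)$.

Lemma 2 gives $W\le2(n+1)^Ke^{-nE}$. Thus $\alpha_n\le e^{-n\lambda+o(n)}$, and (8) then gives $\beta=e^{-nE+o(n)}$. Suppose that $\alpha_n\le e^{-n(\lambda+\delta)}$ along a subsequence, for some $\delta>0$. Accept everything at the other lengths and apply (8) with $\lambda+\delta$. This gives $E\le E_\infty(\lambda+\delta)$, contrary to Lemma 1. Hence $\alpha_n=e^{-n\lambda+o(n)}$.

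Form a network with an edge of capacity $P_Y(y^n)$ from the origin to each input $y^n$, and an edge of capacity $tP_X(z^n)$ from each output $z^n$ to the sink. Join $y^n$ to $z^n$ with infinite capacity when $d(y^n,z^n)\le nD$. The minimum cut is $W$. By the max-flow min-cut theorem there is a flow $g(y^n,z^n)$ of total value $W$.

Choose $\gamma>0$ and an open neighbourhood $\mathcal N$ of $(S^*,V^*)$ on which
$$R+H(S)-H(V)\ge8\gamma,\quad |\mathcal D(S\|P_Y)-E|\le\gamma,\quad |\mathcal D(V\|P_X)-\lambda|\le\gamma. \tag{12}$$
The flow from $T(S)$ to $T(V)$ is at most
$$\exp\big(-n\max\{\mathcal D(S\|P_Y),\ \mathcal D(V\|P_X)+E-\lambda\}\big).$$
It is zero unless $(S,V)=(\pi_Y,\pi_Z)$ for some $\pi\in\mathcal A$. By Theorem 2, the maximum exceeds $E$ for every such pair other than $(S^*,V^*)$. By compactness it is at least $E+\gamma'$ for such pairs outside $\mathcal N$, with $\gamma'>0$. Delete the flow on all pairs of types outside $\mathcal N$. The loss is at most $(n+1)^{2K}e^{-n(E+\gamma')}$.

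Using the remaining flow, assign each pair $(y^n,k)$ independently to $z^n$ with probability $g(y^n,z^n)/P_Y(y^n)$. Unassigned inputs are copied. Let $L(z^n)$ be the total weight of the pairs assigned to $z^n$, where a pair has weight $P_Y(y^n)/M$.

The mean of $L(z^n)$ is the remaining flow into $z^n$, which is at most $tP_X(z^n)$. By (12), each weight that can contribute is at most $2e^{-6\gamma n}tP_X(z^n)$. The standard deviation of $L(z^n)$ is therefore at most $\sqrt2e^{-3\gamma n}tP_X(z^n)$. Only outputs with $\mathcal D(\hat P_{z^n}\|P_X)\ge\lambda-\gamma$ receive flow, so the standard deviations sum to at most $\sqrt2(n+1)^Ke^{-n(E+2\gamma)}$.

Since $\min\{L,tP_X\}\ge\mathbb EL-|L-\mathbb EL|$, some outcome $f_0$ satisfies
$$\sum_{z^n}\min\{L(z^n),tP_X(z^n)\}\ge W-\Delta,\qquad \Delta=e^{-n(E+2c)},$$
for a fixed $c>0$ and all large $n$. For every region, $P_{fn}(\Lambda_0',f_0)+tP_X(\Lambda_1')$ is at least this sum. As $W=\beta+t\alpha_n$, every admissible region has $P_{fn}(\Lambda_0',f_0)\ge\beta-\Delta$.

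Applied to $\Lambda_0$, this shows that the pairs which could be moved into $\Lambda_0$, but are not moved there by $f_0$, have probability at most $\Delta$. Redirect them into $\Lambda_0$ to obtain $f$. Then $P_{fn}(\Lambda_0,f)=\beta$, the largest possible value, and $P_{fn}(\Lambda_0',f)\ge\beta-2\Delta$ for every admissible region. Finally, $2\Delta\le e^{-cn}\beta$ for large $n$. □

When $H(V^*)<H(S^*)$ the theorem applies with $R=0$, so both strategies are deterministic, as in the finite-length game of [1].

### 3.6. Sources with memory

Suppose now that $X$ and $Y$ are stationary and give positive probability to every word. Assume that for some $\kappa\ge0$ and all words $u,v$,
$$e^{-\kappa}\le\frac{P(uv)}{P(u)P(v)}\le e^\kappa,\qquad P\in\{P_X,P_Y\}. \tag{13}$$
This includes stationary Markov sources of any finite order with positive transition probabilities.

Evaluate (4) on the alphabet $\mathcal X^r$, using the $r$-letter marginals of the sources and the parameters $r\lambda,rR,rD,rD_0$. Divide the result by $r$ and call it $e_{R,r}(\lambda)$.

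**Theorem 5.** *Under (13), for every $\lambda>0$ and $R\in[0,\infty]$ the limit $\bar E_R(\lambda)=\lim_re_{R,r}(\lambda)$ exists, with error $O(1/r)$. The lower and upper values of $SI_{ks}^\infty(R)$ are $\bar E_\infty(\lambda)$ and $\bar E_R(\lambda)$. A Nash equilibrium exists if and only if they agree.*

*Proof.* If $r$ divides $n$, replacing the sources by independent $r$-blocks changes every probability by a factor between $e^{-n\kappa/r}$ and $e^{n\kappa/r}$.

To handle other lengths, let $n<n'\le n+r$ and fix a word $v$ of length $n'-n$. An attack $f$ of length $n$ extends to an attack $f'$ of length $n'$ by copying the last letters. A region $\Lambda_0'$ of length $n'$ restricts to $\Lambda_0=\{z^n:z^nv\in\Lambda_0'\}$. Appending $v$ to each sequence counted in an error event and using (13), we obtain
$$P_{fp}(\Lambda_0)\le C_rP_{fp}(\Lambda_0'),\qquad P_{fn}(\Lambda_0,f)\le C_rP_{fn}(\Lambda_0',f'),$$
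with $C_r$ independent of $n$. Taking $n'$ divisible by $r$ transfers Lemma 2 to all lengths. Taking $n$ divisible by $r$ transfers (7) and (8). For $r>\kappa/\lambda$, the upper value $U(\lambda)$ therefore satisfies
$$e_{R,r}(\lambda+\kappa/r)-\kappa/r\le U(\lambda)\le e_{R,r}(\lambda-\kappa/r)+\kappa/r.$$
The lower value satisfies the same bounds with $e_{\infty,r}$.

The functions $e_{R,r}$ are nonnegative, convex and nonincreasing. By (13) and the proof of Lemma 1, they are bounded by $\kappa-\log\min_aP_Y(a)$. They are thus uniformly Lipschitz away from zero. This proves the formulas for the values, the error estimate, and continuity of the limits.

It remains to show that both values are attained. Fix positive numbers $\lambda_j$ increasing strictly to $\lambda$. Choose increasing integers $n_r$ such that the following hold for $n\ge n_r$.

- The $r$-block version of $\Lambda_0^*$, with parameter $\lambda+\kappa/r$, has $P_{fp}\le e^{-n(\lambda-1/r)}$ and $P_{fn}\le e^{-n[\bar E_\infty(\lambda)-O(1/r)]}$ against every attack.
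- For each $j\le r$ with $\lambda_j>\kappa/r$, the $r$-block version of $f^*$ forces $P_{fn}\ge e^{-n[e_{R,r}(\lambda_j-\kappa/r)+(\kappa+1)/r]}$ against every region with $P_{fp}\le e^{-n\lambda_j}$.

One attack serves all $j$ because $f^*$ does not depend on $\lambda$. Its guarantee is uniform over regions because choosing the best reply at each length is itself a strategy of the FA.

Let both players use block length $r$ for $n_r\le n<n_{r+1}$. The FA's strategy is admissible and guarantees $\bar E_\infty(\lambda)$. For each fixed $j$, every admissible sequence of regions eventually has $P_{fp}\le e^{-n\lambda_j}$. The AD's strategy therefore holds the payoff to at most $\bar E_R(\lambda_j)$ for all $j$, and hence to at most $\bar E_R(\lambda)$. □

## 4. CONCLUSIONS

For additive distortion and memoryless sources with full support, we have determined when the restriction on the analyst in the source identification game can be removed. An equilibrium with the known payoff exists exactly when the adversary's key rate is at least $R^*$. Below this rate there is no equilibrium, and the gap between the two values is $E_R(\lambda)-E_\infty(\lambda)$.

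Several questions remain. We have not treated non-additive distances, and the explicit attack covers only the partially active memoryless case. Theorem 4 concerns a suitable sequence of levels and leaves open the boundary case $R=H(V^*)-H(S^*)$. Finally, the reply in Lemma 2 may be expensive to compute, so it is natural to ask how much of the gap a computationally bounded analyst can exploit.
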